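\documentclass[11pt,journal,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\NP}{\mathrm{NP}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal Bandit Beamforming for Exponential Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact asymptotic regret of learning a beam over a correlated Rayleigh fading channel when only the received power is observed. The arms are the unit vectors $w\in\CC^d$, and the reward of $w$ is exponentially distributed with mean $w^*\Sigma w$. If the unknown covariance $\Sigma$ has eigenvalues $\lambda_1>\lambda_2\geq\dots\geq\lambda_d$, the optimal regret over a known horizon $T$ is $4\sqrt{T}\sum_{i\geq2}\sqrt{m_i(\lambda_1-m_i)}+o(\sqrt T)$, where $m_i=\min\{\lambda_i,\lambda_1/2\}$. One policy built from sample means, named Null Probing (NP), attains this value for every such $\Sigma$. No policy improves on it for a set of covariances of positive measure. We also obtain the exact constant for the ergodic rate. The constant vanishes only for channels of rank one. There the same policy has regret $O(d\ln T)$, and we prove that this order is optimal in both $d$ and $T$.
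\end{abstract}

\section{Introduction}

A radio that learns where to transmit must divide its time between measuring its options and using the best one found so far. With finitely many options this is the multi-armed bandit (MAB) problem \cite{LR}, and under Rayleigh fading the rewards are exponentially distributed. The standard deviation of such a reward equals its mean. Jouini and Moy \cite{JM} used this fact to design a multiplicative index of low complexity and logarithmic regret. For finitely many arms the optimal constant is known as well: KL-UCB \cite{Cappe} and Thompson sampling \cite{Korda} attain the bound of Lai and Robbins.

A radio with $d$ antennas can combine them, so its arms form a continuum of beams. Bandit methods for beam selection have been proposed, e.g., in \cite{Wu,Xu}. The closest regret theory is that of bandit principal component analysis \cite{KN}. Against an adversary with bounded gain matrices of rank $r$, the minimax regret is $r\sqrt{dT}$ up to logarithmic factors \cite{BOS}. For a fixed matrix observed in additive noise it is $d\sqrt T$ in rank one \cite{LH}, and at most $d\sqrt{T}(1-\lambda_2/\lambda_1)^{-3/2}$ in general \cite{Huang}, again up to logarithmic factors. These results give orders of growth, not constants. They also make no use of the property behind \cite{JM}: a beam that receives little power is measured with little noise. The worst arms may therefore be the most informative ones.

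The main contribution of this paper is an exact counterpart of the Lai--Robbins theorem for this problem. The optimal regret is $C(\Sigma)\sqrt T+o(\sqrt T)$, where, for the received power,
\begin{equation}
C(\Sigma)=\sum_{i\geq2:\ \lambda_i<\lambda_1/2}4\sqrt{\lambda_i(\lambda_1-\lambda_i)}\ +\sum_{i\geq2:\ \lambda_i\geq\lambda_1/2}2\lambda_1 .
\label{eq:Cpower}
\end{equation}
The two sums correspond to two ways of exploring. An eigenmode within $3$\,dB of the strongest one is best explored by small perturbations of the best beam. A weaker mode is best explored with beams far from the best one, which approach a null of the channel as $\lambda_i\to0$. In rank one the square-root term disappears and the optimal regret has order $d\ln T$. Polylogarithmic regret on a continuum of arms was obtained in \cite{LT} for noise that vanishes at the best arm. Here the noise is largest at the best arm.

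Several of our tools come from earlier work. Balancing information against regret follows \cite{GL}. The van Trees inequality \cite{GiL} and the dispersion of the actions around their average were used to obtain orders of regret in dynamic pricing \cite{KZ}. We apply that inequality along a direction that depends on the data, which is what yields the sharp constant. The passage to almost every parameter follows Le Cam's treatment of superefficiency \cite[Ch.~8]{vdV}. Plane rotations driven by energy measurements were used to learn null spaces in \cite{NG}. Posterior Fisher matrices and the anti-concentration they imply were used for convex bandits in \cite{RH}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:np} the policy. Section~\ref{sec:analysis} states the theorems and derives them from lemmas that are proved in the Appendix. Section~\ref{sec:conc} concludes.

\section{Multi-Antenna Bandits}
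\label{sec:model}

Let $d\geq2$. The channel vectors $h_1,h_2,\dots\in\CC^d$ are independent circular Gaussian vectors with unknown covariance $\Sigma$. At time $t$ the learner plays a unit vector $w_t\in\CC^d$, called a \emph{beam}, and observes only
\[
Y_t=|w_t^*h_t|^2=\mu(w_t)Z_t,\qquad \mu(w)=w^*\Sigma w .
\]
The $Z_t$ are independent exponential variables of mean one. A policy $\pi$ chooses $w_t$ as a measurable function of the horizon $T$, the past observations and an independent random seed. Restricting the beams to the coordinate vectors gives back the model of \cite{JM}.

Let $\lambda_1\geq\dots\geq\lambda_d\geq0$ be the eigenvalues of $\Sigma$, let $e_1,\dots,e_d$ be orthonormal eigenvectors, and put $g_i=\lambda_1-\lambda_i$. We write $\cS$ for the set of covariances with $\lambda_1>\lambda_2$. For a subspace $V$, the set $\cS_V$ of those with range $V$ is open in the space of Hermitian forms on $V$, and so carries a Lebesgue measure.

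A beam with mean power $m$ has expected payoff $u(m)$. The two main examples are the \emph{received power} $u(m)=m$ and the \emph{ergodic rate} $u(m)=\E\ln(1+mZ_1)$. The expected cumulated regret is
\[
R^\pi_T(\Sigma)=\E\sum_{t=1}^T\Delta(w_t),\qquad \Delta(w)=u(\lambda_1)-u(\mu(w)).
\]
We also define
\[
G(w)=\lambda_1-\mu(w),\quad D(\lambda,m)=\int_0^1u'\big(tm+(1-t)\lambda\big)dt,\quad H_\lambda(m)=m\sqrt{D(\lambda,m)},
\]
so that $\Delta(w)=D(\lambda_1,\mu(w))\,G(w)$.

\begin{assumption}\label{as:u}
The function $u$ is $C^2$ on $[0,\infty)$ with $u'>0$, and $H_\lambda$ is concave on $[0,\lambda]$ for every $\lambda>0$.
\end{assumption}

This is assumed throughout. It holds in both examples (Lemma~\ref{lem:reg}).

\section{Null probing algorithm}
\label{sec:np}

The policy NP has four stages and stops when the horizon is reached. Let $\Omega=\{\pm1,\pm\mathrm{i}\}$.

\emph{Stage 1 (null search).} Start from any beam $x$ and repeat the following step $\lceil8(d-1)\ln T\rceil$ times. Draw $f$ uniformly from the unit sphere of $x^\perp$. Play $x$ and $f$ $100$ times each, and call the sample means $A$ and $B$. If $A+B=0$, keep $x$. Otherwise form, for $\omega\in\Omega$, the orthonormal pair
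\[
x_\omega=\frac{\sqrt A\,x+\omega\sqrt B\,f}{\sqrt{A+B}},\qquad
f_\omega=\frac{\sqrt A\,f-\bar\omega\sqrt B\,x}{\sqrt{A+B}} .
\]
Play each $f_\omega$ $100$ times. Replace $x$ by the $x_\omega$ whose $f_\omega$ has the \emph{smallest} sample mean.

After the last step, complete $x$ to an orthonormal basis and play each basis vector once. If the reward of $x$ exceeds $T$ times the sum of the other $d-1$ rewards, \emph{commit}: play $x$ until the end. Otherwise go to Stage 2.

\emph{Stage 2 (coarse estimate).} Fix $d^2$ beams whose projectors $ww^*$ span the Hermitian matrices, and play each $\lceil T^{2/5}\rceil$ times. Solve for the Hermitian matrix that fits the sample means, and replace its negative eigenvalues by zero. Call the result $\hat\Sigma$, with eigenvalues $\hat\lambda_i$, eigenvectors $\hat e_i$ and gaps $\hat g_i$. If $\hat g_2=0$, play $\hat e_1$ until the end.

\emph{Stage 3 (probing).} Let $\eta=\min\{T^{-1/8},1/2\}$. For each $i\geq2$, let $c_i$ be the smallest minimizer of $H_{\hat\lambda_1}(\hat\lambda_i+c\,\hat g_i)/\sqrt c$ over $c\in[\eta,1-\eta]$. Put $\hat m_i=\hat\lambda_i+c_i\hat g_i$ and
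\begin{equation}
n_i=\left\lceil\sqrt{\frac{T\,u'(\hat\lambda_1)}{D(\hat\lambda_1,\hat m_i)}}\;\frac{\hat m_i}{4\hat g_i(1-c_i)\sqrt{c_i}}\right\rceil .
\label{eq:n}
\end{equation}
For $\omega\in\Omega$, play $\sqrt{c_i}\,\hat e_1+\omega\sqrt{1-c_i}\,\hat e_i$ exactly $n_i$ times, with sample mean $\overline Y_{i,\omega}$. Set
\[
\hat b_i=\frac{1}{4\sqrt{c_i(1-c_i)}}\sum_{\omega\in\Omega}\omega\,\overline Y_{i,\omega}.
\]

\emph{Stage 4 (exploitation).} Play the beam proportional to $\hat e_1+\sum_{i\geq2}(\hat b_i/\hat g_i)\hat e_i$ until the end.

For the received power, $c_i$ is $\hat\lambda_i/\hat g_i$ clipped to $[\eta,1-\eta]$. In that case NP, like the index of \cite{JM}, is unchanged when all rewards are multiplied by a constant.

\section{Analysis of the NP policy}
\label{sec:analysis}

\subsection{Asymptotic optimality}

\begin{definition}[Regret constant]
For $\Sigma\in\cS$, let $\kappa=u'(\lambda_1)$ and
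\begin{equation}
\varphi_i=\inf_{0<c\leq1}\frac{H_{\lambda_1}(\lambda_i+c\,g_i)}{\sqrt c},\qquad
C(\Sigma)=2\sqrt\kappa\sum_{i=2}^d\varphi_i .
\label{eq:C}
\end{equation}
\end{definition}

For the received power, $H_\lambda(m)=m$ and \eqref{eq:C} reduces to \eqref{eq:Cpower}. For every $u$, we have $\varphi_i=0$ if and only if $\lambda_i=0$. Taking $c=1$ shows that $\varphi_i^2\leq\kappa\lambda_1^2$.

\begin{theorem}[Exact optimal regret]\label{thm:main}
(a) For every compact $\cK\subset\cS$, uniformly in $\Sigma\in\cK$,
\[
R^{\NP}_T(\Sigma)\leq C(\Sigma)\sqrt T+O(T^{7/16}).
\]
(b) Let $\dim V\geq2$, and let $\cA\subset\cS_V$ be a Borel set of positive measure. Every policy $\pi$ satisfies
\[
\liminf_{T\to\infty}\ \sup_{\Sigma\in\cA}\left(\frac{R^\pi_T(\Sigma)}{\sqrt T}-C(\Sigma)\right)\geq0 .
\]
In particular, $\limsup_T R^\pi_T(\Sigma)/\sqrt T\geq C(\Sigma)$ for almost every $\Sigma\in\cS_V$.
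\end{theorem}

Part (b) requires no consistency assumption on $\pi$. An exceptional null set is unavoidable, since a policy that always plays the same beam has no regret when that beam is optimal.

\begin{corollary}[Minimax regret]
If a nonempty compact set $\cK\subset\cS$ is the closure of its interior in the Hermitian matrices, then
\[
\lim_{T\to\infty}\frac1{\sqrt T}\inf_\pi\sup_{\Sigma\in\cK}R_T^\pi(\Sigma)=\max_{\Sigma\in\cK}C(\Sigma).
\]
\end{corollary}

This follows from (a), and from (b) applied to an open subset of $\cK$ on which the continuous function $C$ is nearly maximal. For example, take the received power and the class $1/2\leq\lambda_1\leq1$, $\lambda_2\leq(1-\gamma)\lambda_1$, where $0<\gamma\leq1/2$. Its minimax regret is asymptotic to $2(d-1)\sqrt T$, whatever the gap $\gamma$.

The constant can be much smaller than this worst case. A single path in an isotropic background, $\Sigma=Pvv^*+\sigma^2I$ with $|v|=1$ and $P\geq\sigma^2$, has $C(\Sigma)=4(d-1)\sigma\sqrt P$. The next theorem treats $\sigma=0$.

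\begin{theorem}[Order optimality in rank one]\label{thm:one}
Let $u(m)=m$ and $\lambda>0$.

(a) For every unit vector $v$ and every $T$,
\[
R_T^{\NP}(\lambda vv^*)\leq\lambda\big(4800(d-1)\ln T+2d+601\big).
\]
(b) For every policy $\pi$ and every Borel set $\cA$ of unit vectors of positive measure,
\[
\liminf_{T\to\infty}\ \sup_{v\in\cA}\frac{R_T^\pi(\lambda vv^*)}{\ln T}\geq\frac{\lambda(d-1)}{216}.
\]
In particular, $\limsup_TR_T^\pi(\lambda vv^*)/\ln T\geq\lambda(d-1)/216$ for almost every $v$.
\end{theorem}

For a general $u$, these two bounds are multiplied by the maximum and the minimum of $u'$ on $[0,\lambda]$, respectively.

\subsection{The price of information and proofs of the theorems}

The first three lemmas give the upper bounds.

\begin{lemma}[Regularity. Proof in \ref{ap:reg}]\label{lem:reg}
The received power and the ergodic rate satisfy Assumption~\ref{as:u}. Restricting the infimum in \eqref{eq:C} to $[\eta,1-\eta]$ increases it by $O(\sqrt\eta)$, uniformly on compact subsets of $\cS$. The function $C$ is continuous on $\cS$.
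\end{lemma}

\begin{lemma}[Null search. Proof in \ref{ap:null}]\label{lem:null}
Let $x$ be the final beam of Stage 1. For every $\Sigma$,
\[
T\,\E[G(x)\mathbf 1_{\{\mathrm{commit}\}}]\leq(d-1)\lambda_1 .
\]
If $\Sigma$ has rank one, then Stage 1, run to completion, commits with probability at least $1-2/T$.
\end{lemma}

\begin{lemma}[Probing and exploitation. Proof in \ref{ap:probe}]\label{lem:probe}
The regret of Stages 2--4 is at most $C(\Sigma)\sqrt T+O(T^{7/16})$, uniformly on compact subsets of $\cS$.
\end{lemma}

The next lemma bounds the information carried by a beam in terms of its regret. It shows that nothing is gained by probing several eigenmodes at once.

\begin{lemma}[Price of information. Proof in \ref{ap:price}]\label{lem:price}
For $\Sigma\in\cS$ and every beam $w=\alpha e_1+\sum_{i\geq2}z_ie_i$,
\[
|\alpha|^2\sum_{i\geq2}g_i\varphi_i^2|z_i|^2\leq\mu(w)^2\Delta(w).
\]
\end{lemma}

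Let $\cB$ be a closed ball of positive definite matrices with distinct eigenvalues, small enough that the $e_i$ can be chosen as Lipschitz functions of $\Sigma\in\cB$. For $\vartheta=(b,s)\in\CC^{d-1}\times\RR$, put
\[
\Sigma^\vartheta=\Sigma+s\,e_1e_1^*+\sum_{i\geq2}\big(b_ie_ie_1^*+\bar b_ie_1e_i^*\big).
\]
Given $a,a'\geq1$, let $\Pi_T$ be the law under which the real coordinates of $\vartheta$ are independent, with densities proportional to $\cos^4(\pi x/2L)$ on $[-L,L]$. We take $L=aT^{-1/4}$ for the coordinates of $b$, and $L=a'T^{-1/2}$ for $s$. Below, $K$ denotes constants that depend only on $\cB$ and $u$.

\begin{lemma}[Local Bayes regret. Proof in \ref{ap:bayes}]\label{lem:bayes}
Fix $a,a',M\geq1$. Uniformly over $\Sigma\in\cB$ and over policies whose beams always satisfy $\sum_tG(w_t)\leq M\sqrt T$, with $G$ computed from $\Sigma$,
\[
\frac1{\sqrt T}\int R_T^\pi(\Sigma^\vartheta)\,\Pi_T(d\vartheta)\geq C(\Sigma)-K\left(\frac1{a^2}+\frac M{a'^2}\right)-o(1).
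\]
\end{lemma}

In rank one, a beam close to a null carries arbitrarily large Fisher information. The last lemma shows that adaptive observations nevertheless reveal only a bounded number of nats each on average, in any dimension.

\begin{lemma}[Information near a null. Proof in \ref{ap:info}]\label{lem:info}
Let $\rho$ be a density on $\CC^k$ such that $\sqrt\rho$ is smooth and supported in the unit ball. Let $\theta$ have density $\delta^{-2k}\rho(\theta/\delta)$. A learner makes $n$ observations $Y_t=|\alpha_t+z_t^*\theta|^2Z_t$, choosing $\alpha_t\in\CC$ and $z_t\in\CC^k\setminus\{0\}$ adaptively. The mutual information between $\theta$ and the learner's seed and observations is at most $6n+K_\rho$, where $K_\rho$ depends only on $\rho$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Stage 1 uses $O(\ln T)$ rounds before its test, so (a) follows from Lemmas~\ref{lem:null} and~\ref{lem:probe}.

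For (b) we may assume $V=\CC^d$. Indeed, let $P$ be the orthogonal projector onto $V$. When $\pi$ asks for $w$, one can play $Pw/|Pw|$ (any beam in $V$ if $Pw=0$) and report the reward multiplied by $|Pw|^2$. This does not increase the regret, and zero eigenvalues do not contribute to $C$.

Suppose that, for some $\varepsilon>0$ and infinitely many $T$,
\begin{equation}
R_T^\pi(\Sigma)\leq(C(\Sigma)-\varepsilon)\sqrt T\quad\text{for all }\Sigma\in\cA .
\label{eq:contra}
\end{equation}
Matrices with a repeated eigenvalue form a null set. After shrinking $\cA$, we may thus assume that it is compact, has positive measure and lies in a ball $\cB$ as above. Fix $a,a',M$, and let $T\to\infty$ along the horizons in \eqref{eq:contra}.

\emph{Choice of a center.} For $\vartheta$ in the support of $\Pi_T$, the map $\Sigma\mapsto\Sigma^\vartheta-\Sigma$ has supremum and Lipschitz constant $O(T^{-1/4})$ on $\cB$. Let $\mathcal O\supset\cA$ be open. For large $T$, the map $\Sigma\mapsto\Sigma^\vartheta$ sends $\cA$ into $\mathcal O$ and shrinks distances by a factor of at most $2$. Hence
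\[
\mathrm{Leb}\{\Sigma\in\cA:\Sigma^\vartheta\notin\cA\}\leq2^{d^2}\mathrm{Leb}(\mathcal O\setminus\cA).
\]
The right side can be made arbitrarily small. By Fubini's theorem, there are $\Sigma_T\in\cA$ with $\Pi_T\{\vartheta:\Sigma_T^\vartheta\notin\cA\}\to0$.

\emph{Truncation of the policy.} Let $G$ and $e_1$ refer to $\Sigma_T$, and let $G^\vartheta$ be the gap function of $\Sigma_T^\vartheta$. Each gap function is comparable to the squared sine of the angle to the corresponding top eigenvector. For large $T$, the angle between these two eigenvectors is at most $KaT^{-1/4}$. Therefore
\begin{equation}
G\leq K\big(G^\vartheta+a^2T^{-1/2}\big),\qquad G^\vartheta\leq K\big(G+a^2T^{-1/2}\big).
\label{eq:compare}
\end{equation}
Let $\pi'$ follow $\pi$ until the next beam would bring $\sum_tG(w_t)$ above $M\sqrt T$, and play $e_1$ from then on. By \eqref{eq:compare}, $R_T^{\pi'}(\Sigma_T^\vartheta)\leq K(M+a^2)\sqrt T$ for every $\vartheta$ in the support.

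If $\Sigma_T^\vartheta\in\cA$, then \eqref{eq:contra}, \eqref{eq:compare} and Markov's inequality show that $\pi'$ departs from $\pi$ with probability at most $Ka^2/M$. A departure costs at most $Ka^2\sqrt T$. Since $C$ is continuous,
\[
\frac1{\sqrt T}\int R_T^{\pi'}(\Sigma_T^\vartheta)\,\Pi_T(d\vartheta)\leq C(\Sigma_T)-\varepsilon+\frac{Ka^4}M+o(1).
\]
Lemma~\ref{lem:bayes} applies to $\pi'$ and gives $\varepsilon\leq K(a^{-2}+a^4/M+M/a'^2)$. Choosing first $a$, then $M$, then $a'$ large yields a contradiction.

Finally, for fixed $\varepsilon$ and $T_0$, consider the covariances that satisfy the inequality in \eqref{eq:contra} for all $T\geq T_0$. They form a Borel set, which must therefore be null. A countable union gives the last assertion.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:one}]
Stage 1 uses at most $600\lceil8(d-1)\ln T\rceil+d$ rounds, including its test. By Lemma~\ref{lem:null}, the remaining rounds cost at most $(d-1)\lambda+2\lambda$. This proves (a).

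For (b), rescale so that $\lambda=1$, and put $k=d-1$. Suppose that the regret on $\cA$ is at most $r=\gamma k\ln T$ for infinitely many $T$, where $\gamma>0$. We show that $\gamma\geq1/216$.

Identify unit vectors that differ by a phase, and choose coordinates in which $(1,0)$ is a Lebesgue density point of $\cA$. Let $v_\theta=(1,\theta)/\sqrt{1+|\theta|^2}$, where $\theta$ is drawn as in Lemma~\ref{lem:info} with $\delta=T^{-1/3}$. Then $v_\theta\in\cA$ with probability tending to one.

For a beam $w=(\alpha,z)$, let $G_\theta(w)=1-|w^*v_\theta|^2$. The sine of the angle between lines is a metric, so $\big|\sqrt{G_\theta(w)}-|z|\big|\leq\delta$. Call a round \emph{deep} if $|\alpha|^2\leq1/2$. For large $T$, a deep round costs at least $1/3$.

Let $P_\theta$ be the law of the interaction. Let $Q_\theta$ be its law when the mean reward is replaced by $|\bar\alpha+z^*\theta|^2$ in deep rounds and by $|\alpha|^2$ in the others. This multiplies each mean by $1+O(\delta|z|+\delta^2)$. By the chain rule, uniformly over $v_\theta\in\cA$,
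\[
\mathrm{KL}(P_\theta,Q_\theta)=O\Big(\delta^2\,\E_{P_\theta}\sum_t|z_t|^2+T\delta^4\Big)=O(\delta^2r+T\delta^4)\to0 .
\]
By the inequalities of Markov and Pinsker, the event $\mathcal E=\{\sum_tG_\theta(w_t)\leq2r\}$ has probability at least $1/2-o(1)$ under the prior and $Q_\theta$.

On $\mathcal E$ there are at most $n=\lfloor6r\rfloor$ deep rounds. If the policy asks for more, replace that beam and all later ones by $(1,0)$. This does not decrease the probability of $\mathcal E$. Under $Q_\theta$, the rewards of rounds that are not deep can be generated from the seed. By Lemma~\ref{lem:info}, the mutual information between $\theta$ and the sequence of beams is thus at most $36r+K_\rho$.

Now fix the beams. If $\theta$ and $\theta'$ both satisfy the inequality defining $\mathcal E$, then $G_\theta(w_t)+G_{\theta'}(w_t)\leq4r/T$ for some $t$, so $|\theta-\theta'|=O(\sqrt{r/T})$. These values of $\theta$ therefore have prior mass $O\big((r/(T\delta^2))^k\big)=T^{-k/3+o(1)}$. Inequality \eqref{eq:fano} gives
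\[
\big(\tfrac12-o(1)\big)\big(\tfrac k3-o(1)\big)\ln T-\ln2\leq36\gamma k\ln T+K_\rho ,
\]
and hence $\gamma\geq1/216$. The almost-everywhere statement follows as in Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

The cost of learning a beam under Rayleigh fading is an explicit function of the covariance spectrum, and a policy based on sample means attains it. Because the noise is multiplicative, weak eigenmodes are cheap to learn, and in rank one the regret is logarithmic.

Three questions are not settled here. We exclude a repeated top eigenvalue, and the remainder in Theorem~\ref{thm:main} depends on the gap and on $d$. The exact constant in Theorem~\ref{thm:one} is unknown. Finally, NP uses the horizon. Restarting it on epochs of doubling length gives the constant $(2+\sqrt2)C(\Sigma)$ without this knowledge, and the best such constant remains to be found.

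\section{Appendix}

\subsection{Standard inequalities}

The divergence between exponential laws with means $m$ and $m'$ is $m/m'-1-\ln(m/m')$. By Chernoff's bound, the average of $n$ unit exponentials deviates from $1$ by more than $x\in(0,1)$ with probability at most $2e^{-nx^2/6}$. Its centered fourth moment is at most $9/n^2$.

Suppose that an event has probability $p$ under the joint law of two variables and $p'$ under the product of their marginals. By data processing, their mutual information $I$ satisfies
\begin{equation}
I\geq p\ln(1/p')-\ln2 .
\label{eq:fano}
\end{equation}

Let $q$ be a density on $\CC^k=\RR^{2k}$ with $\sqrt q$ smooth and compactly supported. Regard the real gradient $S=\nabla\ln q$ as a vector of $\CC^k$. The matrix $J(q)=\E_q[SS^*]$ is finite and positive definite. Stam's inequality \cite{DCT} bounds the differential entropy by $h(q)\geq k\ln(4\pi ek/\E_q|S|^2)$. Applied after the change of variable $\theta\mapsto J(q)^{1/2}\theta$, it gives
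\begin{equation}
h(q)\geq k\ln(4\pi e)-\ln\det J(q).
\label{eq:stam}
\end{equation}

For a smooth, compactly supported $F\geq0$ on $\CC$, integration by parts in the radius gives Hardy's inequality
\begin{equation}
\int_\CC\frac{F(\zeta)}{|\zeta|}\,d\zeta\leq\int_\CC|\nabla F(\zeta)|\,d\zeta ,
\label{eq:hardy}
\end{equation}
where $d\zeta$ is the area measure. Finally, Fischer's inequality states that the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks.

\subsection{Proof of Lemma \ref{lem:reg}}
\label{ap:reg}

The claim is immediate for the received power. The ergodic rate is smooth with $u'>0$, and
\[
D(\lambda,m)=\E\int_0^1\frac{dt}{tm+(1-t)\lambda+1/Z_1}=\int\frac{\nu(da)}{a+m}
\]
for a positive measure $\nu$ on $(0,\infty)$ that depends on $\lambda$. Put $F(m)=m^2D(\lambda,m)$ and $r=a/(a+m)\in[0,1]$. Let $\langle\cdot\rangle$ denote the average with weights proportional to $\nu(da)/(a+m)$. For $m>0$, differentiation gives $F'=mD(1+\langle r\rangle)$ and $F''=2D\langle r^2\rangle$. Since $4\langle r^2\rangle\leq4\langle r\rangle\leq(1+\langle r\rangle)^2$, we have $2FF''\leq F'^2$. Hence $H_\lambda=\sqrt F$ is concave.

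Under Assumption~\ref{as:u}, $D$ and $H$ are Lipschitz in $(\lambda,m)$ on bounded sets. For $c<\eta$ it follows that
\[
\frac{H_{\lambda_1}(\lambda_i+\eta g_i)}{\sqrt\eta}\leq\frac{H_{\lambda_1}(\lambda_i+cg_i)}{\sqrt c}+O(\sqrt\eta).
\]
Replacing $c>1-\eta$ by $1-\eta$ changes the ratio by $O(\eta)$. This proves the second claim. The restricted minima are continuous in $\Sigma$ and converge locally uniformly as $\eta\to0$, so $C$ is continuous.

\subsection{Proof of Lemma \ref{lem:null}}
\label{ap:null}

Condition on the basis used in the test, and assume $G(x)>0$. The means of the $d-1$ vectors other than $x$ sum to $\mathrm{tr}\,\Sigma-\mu(x)\geq G(x)$. One of them is therefore at least $G(x)/(d-1)$. An exponential variable of mean $m$ is below $y$ with probability at most $y/m$. The policy thus commits with probability at most $(d-1)\lambda_1/(TG(x))$, which proves the first claim.

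Let $\Sigma=\lambda_1vv^*$, and consider one step. Put $\alpha=x^*v$, $\beta=f^*v$ and $\ell=1-|\alpha|^2$. If $\hat\omega$ is selected, the new value of $\ell$ is
\[
\ell'=\ell-|\beta|^2+|f_{\hat\omega}^*v|^2 .
\]
We show that
\begin{equation}
\E\big[|f_{\hat\omega}^*v|^2\mid x,f\big]\leq\tfrac34|\beta|^2 .
\label{eq:contract}
\end{equation}
If $\alpha=\beta=0$, nothing changes. If exactly one of them vanishes, then $f_\omega^*v=0$ for all $\omega$. Otherwise $B/A=F|\beta|^2/|\alpha|^2$, where $F$ is the ratio of two independent averages of $100$ unit exponentials. We have
\[
\E F=\frac{100}{99},\qquad\E\sqrt F\geq e^{\E\ln F/2}=1,\qquad\E(F-1)^2=\frac{202}{99\cdot98}\leq\frac1{48}.
\]
Choose $\omega_0\in\Omega$ so that the arguments of $\omega_0\alpha$ and $\beta$ differ by at most $\pi/4$. Then
\[
|f_{\omega_0}^*v|^2\leq\big|\beta-\omega_0\sqrt{B/A}\,\alpha\big|^2\leq|\beta|^2\big(1+F-\sqrt{2F}\big),
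\]
and the right side has mean at most $0.6|\beta|^2$.

Write the sample mean of $f_\omega$ as $\mu(f_\omega)\Gamma_\omega$. The $\Gamma_\omega$ are independent of one another and of $F$. By the selection rule,
\[
|f_{\hat\omega}^*v|^2\leq|f_{\omega_0}^*v|^2\max_\omega\frac{\Gamma_{\omega_0}}{\Gamma_\omega}.
\]
The maximum is at most $1+\big(\sum_{\omega\neq\omega_0}(\Gamma_{\omega_0}/\Gamma_\omega-1)^2\big)^{1/2}$, whose mean is at most $1+\sqrt{3/48}=5/4$. This proves \eqref{eq:contract}.

Since $\E[|\beta|^2\mid x]=\ell/(d-1)$, each step multiplies $\E\ell$ by at most $1-1/(4(d-1))$. At the end, $\E\ell\leq T^{-2}$. Given $\ell$, the test fails with probability at most $\min\{1,T\ell/(1-\ell)\}\leq2T\ell$. The second claim follows.

\subsection{Proof of Lemma \ref{lem:probe}}
\label{ap:probe}

All estimates are uniform on the compact set, and $T$ is large. Stage 2 costs $O(T^{2/5})$. Put $\zeta=T^{-3/16}$. By Chernoff's bound, $\|\hat\Sigma-\Sigma\|\leq\zeta$ outside an event of probability $O(\exp(-cT^{1/40}))$ for some $c>0$. That event contributes $O(1)$ to the regret, and we condition on a value of $\hat\Sigma$ outside it.

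Write $\Sigma$ in the basis $(\hat e_i)$, with first column $(\Sigma_{11},b)$ and lower right block $\Sigma_\perp$. Then $|b|\leq\zeta$ and $\lambda_1I-\Sigma_\perp=\mathrm{diag}(\hat g_i)+O(\zeta)$. The top eigenvector is proportional to $(1,\theta)$ with $\theta=(\lambda_1I-\Sigma_\perp)^{-1}b$, and
\begin{equation}
\theta_i=b_i/\hat g_i+O(\zeta^2),\qquad\lambda_1=\Sigma_{11}+b^*\theta=\Sigma_{11}+O(\zeta^2).
\label{eq:pert}
\end{equation}
Let $\hat\varphi_i=H_{\hat\lambda_1}(\hat m_i)/\sqrt{c_i}$. By Lemma~\ref{lem:reg},
\[
\hat\varphi_i\leq\varphi_i+O(\sqrt\eta+\zeta/\sqrt\eta)=\varphi_i+O(T^{-1/16}).
\]

\emph{Stage 3.} The beam indexed by $(i,\omega)$ has mean
\[
\mu_{i,\omega}=c_i\Sigma_{11}+(1-c_i)\Sigma_{ii}+2\sqrt{c_i(1-c_i)}\,\mathrm{Re}(\bar\omega b_i).
\]
Hence $\E\hat b_i=b_i$. Since $1-c_i\geq\eta$ and $\hat m_i\geq\eta\hat g_i$, equation \eqref{eq:pert} gives
\[
\lambda_1-\mu_{i,\omega}=\hat g_i(1-c_i)\big(1+O(T^{-1/8})\big),\qquad
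\mu_{i,\omega}=\hat m_i\big(1+O(T^{-1/16})\big).
\]
The stage lasts $O(T^{5/8})$ rounds. By \eqref{eq:n}, the probes of mode $i$ cost
\[
4n_iD(\hat\lambda_1,\hat m_i)\hat g_i(1-c_i)\big(1+O(T^{-1/16})\big)\leq\sqrt{\kappa T}\,\varphi_i+O(T^{7/16}).
\]
They yield
\begin{equation}
\E|\hat b_i-b_i|^2=\frac{\sum_\omega\mu_{i,\omega}^2}{16c_i(1-c_i)n_i}\leq\frac{\hat g_i\big(\varphi_i+O(T^{-1/16})\big)}{\sqrt{\kappa T}} .
\label{eq:var}
\end{equation}
The fourth-moment bound gives $\E|\hat b_i-b_i|^4=O(1/T)$.

\emph{Stage 4.} The beam $\hat w$ is proportional to $(1,\hat\theta)$, where $\hat\theta_i=\hat b_i/\hat g_i$. The matrix $\lambda_1I-\Sigma$ annihilates $(1,\theta)$, so
\[
G(\hat w)\leq(\hat\theta-\theta)^*(\lambda_1I-\Sigma_\perp)(\hat\theta-\theta)\leq(1+O(\zeta))\sum_i\hat g_i|\hat\theta_i-\theta_i|^2 .
\]
By \eqref{eq:pert}, the squared bias of $\hat\theta$ is $O(\zeta^4)=O(T^{-3/4})$. We also have $\Delta\leq\kappa G+O(G^2)$ and $\E G(\hat w)^2=O(1/T)$. Together with \eqref{eq:var}, this gives
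\[
T\,\E\Delta(\hat w)\leq\sqrt{\kappa T}\sum_i\varphi_i+O(T^{7/16}).
\]
Adding the three stages proves the lemma.

\subsection{Proof of Lemma \ref{lem:price}}
\label{ap:price}

Write $\mu=\mu(w)$, $H=H_{\lambda_1}$ and $G=\sum_ig_i|z_i|^2$. We may assume that $G>0$ and $\alpha\neq0$. The numbers $p_i=g_i|z_i|^2/G$ sum to one. Since $\mu^2\Delta(w)=H(\mu)^2G$, we must show that
\[
|\alpha|^2\sum_ip_i\varphi_i^2\leq H(\mu)^2 .
\]
Let $L$ be the tangent line to $H$ at $\mu$. By concavity, $L\geq H\geq0$ on $[0,\lambda_1]$. If $L$ is nonincreasing, then $\varphi_i\leq H(\lambda_1)\leq L(\mu)=H(\mu)$, and we are done.

Suppose that $L$ is increasing. For $x\in[0,\lambda_1]$, define
\[
\psi(x)=\inf_{0<c\leq1}\frac{L\big(x+c(\lambda_1-x)\big)^2}c=
\begin{cases}4L(x)\big(L(\lambda_1)-L(x)\big),&L(x)\leq L(\lambda_1)/2,\\ L(\lambda_1)^2,&\text{otherwise.}\end{cases}
\]
This function is concave, and $\varphi_i^2\leq\psi(\lambda_i)$. Put $\bar\lambda=\sum_ip_i\lambda_i$ and $\bar g=\lambda_1-\bar\lambda$. Jensen's inequality gives $|z|^2=G\sum_ip_i/g_i\geq G/\bar g$, so
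\[
\bar\lambda+|\alpha|^2\bar g=\lambda_1-\bar g|z|^2\leq\mu .
\]
Using the concavity of $\psi$, and then $c=|\alpha|^2$ in its definition, we obtain
\[
|\alpha|^2\sum_ip_i\varphi_i^2\leq|\alpha|^2\psi(\bar\lambda)\leq L\big(\bar\lambda+|\alpha|^2\bar g\big)^2\leq L(\mu)^2=H(\mu)^2 .
\]

\subsection{Proof of Lemma \ref{lem:bayes}}
\label{ap:bayes}

Quantities without a superscript refer to $\Sigma$. Constants in $O(\cdot)$ may depend on $\cB$, $u$, $a$, $a'$ and $M$. All means are bounded away from zero.

In the eigenbasis write $w_t=(\alpha_t,z_t)$, where $\alpha_t\geq0$ after multiplication by a phase. Put
\[
y_t=\alpha_tz_t,\qquad\bar y=\frac1T\sum_ty_t .
\]
In this proof the bar denotes this average. We identify $\CC^{d-1}$ with $\RR^{2(d-1)}$ and index real coordinates by $j$. Each pair $(g_i,\varphi_i)$ thus occurs twice among the $(g_j,\varphi_j)$. The mean reward under $\Sigma^\vartheta$ is
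\[
\mu^\vartheta(w)=\mu(w)+s\alpha^2+2\,b\cdot y .
\]
The hypothesis on the policy gives
\begin{equation}
\sum_t|z_t|^2\leq KM\sqrt T,\qquad|\bar y|^2\leq KMT^{-1/2}.
\label{eq:tame}
\end{equation}

\emph{Step 1: decomposition of the regret.} Second-order perturbation of a simple eigenvalue gives $\lambda_1^\vartheta=\lambda_1+s+\sum_jb_j^2/g_j+O(T^{-3/4})$. Hence
\[
G^\vartheta(w)-G(w)=s|z|^2-2\,b\cdot y+\sum_j\frac{b_j^2}{g_j}+O(T^{-3/4}).
\]
This difference is $O(T^{-1/4})$, and $\sum_tG^\vartheta(w_t)=O(\sqrt T)$. Moreover,
\[
D(\lambda_1^\vartheta,\mu^\vartheta(w))=D(\lambda_1,\mu(w))+O(T^{-1/4}),\qquad D(\lambda_1,\mu(w))=\kappa+O(|z|^2).
\]
It follows that $\Delta^\vartheta=\Delta+\kappa(G^\vartheta-G)+O(T^{-1/4})(G^\vartheta+|z|^2)$. We sum over $t$ and complete the square:
\begin{equation}
\sum_t\Delta^\vartheta(w_t)=X+\kappa T\sum_j\frac{(b_j-g_j\bar y_j)^2}{g_j}+O(T^{1/4}),
\label{eq:dec}
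\end{equation}
where
\[
X=\sum_t\Delta(w_t)-\kappa T\sum_jg_j\bar y_j^2 .
\]

\emph{Step 2: the term $X$ pays for the information.} Define
\[
I_j=4\sum_t\frac{(y_{t,j}-\bar y_j\alpha_t^2)^2}{\mu(w_t)^2},
\]
which is $O(\sqrt T)$ by \eqref{eq:tame}. We claim that every beam $w=(\alpha,z)$ satisfies
\begin{equation}
\sum_jg_j\varphi_j^2\frac{(y_j-\bar y_j\alpha^2)^2}{\mu(w)^2}\leq\Delta(w)+\kappa\sum_jg_j(\bar y_j^2-2\bar y_jy_j)+O(T^{-1/6})\big(|z|^2+T^{-1/2}\big).
\label{eq:point}
\end{equation}
If $|z|>T^{-1/12}$, then $|\bar y|=O(T^{-1/6}|z|)$. All terms containing $\bar y$ are absorbed by the remainder, and \eqref{eq:point} follows from Lemma~\ref{lem:price}.

If $|z|\leq T^{-1/12}$, then $\alpha^2$ and $\mu(w)/\lambda_1$ are $1+O(T^{-1/6})$. Since $\varphi_j^2\leq\kappa\lambda_1^2$, the left side is at most $\kappa\sum_jg_j(y_j-\bar y_j)^2$ plus the remainder. It remains to note that $\kappa\sum_jg_jy_j^2\leq\kappa G(w)=\Delta(w)+O(|z|^4)$.

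Summing \eqref{eq:point} over $t$ gives
\begin{equation}
X\geq\frac14\sum_jg_j\varphi_j^2I_j-O(T^{1/3}).
\label{eq:X}
\end{equation}

\emph{Step 3: the estimation error.} Given the seed, the joint density of $\vartheta$ and the rewards is
\[
q=\frac{d\Pi_T}{d\vartheta}\prod_t\frac1{\mu^\vartheta(w_t)}\exp\left(-\frac{Y_t}{\mu^\vartheta(w_t)}\right).
\]
Fix $j$, the seed and the rewards. The beams and $\bar y$ are then fixed, so the operator
\[
\partial=\frac\partial{\partial b_j}-2\bar y_j\frac\partial{\partial s}
\]
has constant coefficients. The function $q$ is $C^2$ and compactly supported in $\vartheta$. Integrating by parts in $\vartheta$, and then integrating over the data, we get
\[
\E\big[(g_j\bar y_j-b_j)\,\partial\ln q\big]=1,\qquad N_j:=\E(\partial\ln q)^2=-\E\,\partial^2\ln q .
\]
The Cauchy--Schwarz inequality yields
\begin{equation}
\E(b_j-g_j\bar y_j)^2\geq1/N_j .
\label{eq:vt}
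\end{equation}

We now bound $N_j$. For the density proportional to $\cos^4(\pi x/2L)$, minus the second derivative of the logarithm is nonnegative and has mean $4\pi^2/(3L^2)$. By \eqref{eq:tame}, the prior contributes at most $K\sqrt T(a^{-2}+M/a'^2)$ to $N_j$. The likelihood contributes the mean of
\[
4\sum_t(1+2\xi_t)\frac{(y_{t,j}-\bar y_j\alpha_t^2)^2}{\mu^\vartheta(w_t)^2},\qquad\xi_t=Z_t-1 .
\]
The part without $\xi_t$ is $I_j+O(T^{1/4})$. The other part equals $8(W_0-2\bar y_jW_1+\bar y_j^2W_2)$, where
\[
W_l=\sum_t\xi_t\,\frac{y_{t,j}^{2-l}\alpha_t^{2l}}{\mu^\vartheta(w_t)^2}.
\]
Given $\vartheta$, these are martingale sums. By \eqref{eq:tame}, $\E W_0^2$ and $\E W_1^2$ are $O(\sqrt T)$, and $\E W_2^2=O(T)$. With the deterministic bound on $\bar y$, this part has mean $O(T^{1/4})$. Therefore
\begin{equation}
N_j\leq\E I_j+K\sqrt T\big(a^{-2}+M/a'^2\big)+O(T^{1/4}).
\label{eq:N}
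\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:dec}, \eqref{eq:X}, \eqref{eq:vt} and \eqref{eq:N}, the Bayes regret is at least
\[
\sum_j\left(\frac{g_j\varphi_j^2N_j}4+\frac{\kappa T}{g_jN_j}\right)-K\sqrt T\left(\frac1{a^2}+\frac M{a'^2}\right)-O(T^{1/3}).
\]
Each term of the sum is at least $\varphi_j\sqrt{\kappa T}$. Each mode occurs twice, so the sum is at least $C(\Sigma)\sqrt T$.

\subsection{Proof of Lemma \ref{lem:info}}
\label{ap:info}

Almost surely all observations are positive. For $Y>0$, the function $|\zeta|^{-1}\exp(-Y/2|\zeta|^2)$ extends smoothly to $\zeta=0$. Every posterior density therefore has a smooth, compactly supported square root. We show that one observation increases $\ln\det J$ by at most $6$ in conditional mean.

Condition on the seed and the past. Let $q$ be the current posterior, with score $S$ and $J=J(q)$. The next observation is $Y=|\zeta|^2Z$, where $\zeta=\alpha+z^*\theta$. Write $\E'$ for expectation given $Y$ as well. The new posterior has score and Fisher matrix
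\[
S'=S+2(Z-1)\frac{\zeta}{|\zeta|^2}\,z,\qquad J'=\E'[S'S'^*],
\]
where $Z=Y/|\zeta|^2$.

Put $x=J^{-1}z/(z^*J^{-1}z)$ and $\sigma^2=x^*Jx$. Let the columns of $N$ be a basis of $z^\perp$; this block is absent if $k=1$. Then $z^*x=1$ and $N^*Jx=0$. Fischer's inequality in the basis $(x,N)$ gives
\begin{equation}
\ln\frac{\det J'}{\det J}\leq\ln\frac{\det(N^*J'N)}{\det(N^*JN)}+\ln\frac{x^*J'x}{\sigma^2}.
\label{eq:fischer}
\end{equation}
Since $N^*S'=N^*S$, the matrix $N^*J'N$ has mean $N^*JN$. By concavity of $\ln\det$, the first term on the right has nonpositive mean.

For the second term, put $A=\E'|x^*S|^2/\sigma^2$ and $B=\E'[Z(Z-1)^2]$. Then $\E A=1$ and $\E B=3$. Using $|\zeta|^{-2}=Z/Y$, we find
\[
\frac{x^*J'x}{\sigma^2}\leq2A+\frac{8B}{\sigma^2Y}\leq(2A+8B)\left(1+\frac1{\sigma\sqrt Y}\right)^2 .
\]
On each complex line parallel to $x$, the variable $\zeta$ is a coordinate, and the gradient of $q$ in this coordinate has modulus $|x^*S|\,q$. Applying \eqref{eq:hardy} on every such line gives
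\[
\E|\zeta|^{-1}\leq\E|x^*S|\leq\sigma .
\]
Since $\E Z^{-1/2}=\sqrt\pi$, it follows that $\E Y^{-1/2}\leq\sigma\sqrt\pi$. By Jensen's inequality, the second term in \eqref{eq:fischer} has mean at most $\ln26+2\ln(1+\sqrt\pi)<6$.

Let $q_0$ be the prior and $q_n$ the final posterior. By \eqref{eq:stam}, the mutual information satisfies
\[
h(q_0)-\E h(q_n)\leq h(q_0)+\ln\det J(q_0)-k\ln(4\pi e)+6n .
\]
The sum $h(q_0)+\ln\det J(q_0)$ does not depend on $\delta$, which proves the lemma.

\end{document}
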